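# A square-root law for sequencing depth in Gromov–Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many reads per cell does an experiment need if only the distances between cells will be used? We answer this for nonparametric populations of intrinsic dimension $k$ over $d$ genes, with bounded fold changes and the Pearson-residual metric. To recover the population up to isometry with error $\varepsilon$, the optimal depth is $t_*=\varepsilon^{-2}\sqrt{d\log(1/\varepsilon)}$. At every depth $t\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$, the minimax number of reads has exact order $\varepsilon^{-k}(t+t_*^2/t)$. The optimal budget thus grows like $\sqrt d$, whereas estimation in Wasserstein distance needs a budget linear in $d$. No sequential design does better. The same budget is optimal for coupling two populations, and optimal transport on the raw noisy profiles attains it. For the $\ell_q$-type metrics with $1\le q<2$, the saving is at most a factor $\log d$ when $\varepsilon\lesssim 1/\log d$.

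*Keywords:* RNA sequencing, optimal depth, Gromov–Wasserstein distance, optimal transport, minimax rate.

## 1. Introduction

A single-cell RNA-sequencing experiment divides a fixed number of reads among its cells. Kim, Kubal and Schiebinger [11] studied this choice for nonparametric populations, using the Wasserstein distance between the noisy empirical distribution and the population. For accuracy $\varepsilon$, their rule takes $\varepsilon^{-k}$ cells and $s/\varepsilon^2$ reads per cell. Here $k$ is the intrinsic dimension and $s\le d$ is the average number of expressed genes.

This criterion asks for the whole expression profile of a typical cell. Many analyses need less. Neighbour graphs, distance-based clustering and trajectory inference by optimal transport [17] take only cell-to-cell distances as input. The authors of [11] suggest that clustering may favour shallower sequencing, and they name trajectory inference as a further target. They also ask what happens when the numbers of reads, cells and genes grow proportionally.

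We determine the cost of recovering the *geometry* of a population, meaning its distances and masses, over all estimators and all allocations of reads. The optimal depth is unique up to constants, and it is proportional to the square root of the number of genes.

### 1.1. Setup and contributions

We use the model of [11] with uniform cell weights. Cells $X_1,\dots,X_n$ are drawn independently from a population $\mu$ on the simplex $\Delta_{d-1}$. Each of $m$ reads picks a cell $i$ uniformly and then a gene from $X_i$. The *depth* is $t=m/n$, and we assume $t\ge2$.

Fix a known reference profile $w\in\Delta_{d-1}$, for example a bulk profile with a pseudocount. For $q\in[1,2]$ put

$$\operatorname{dist}_q(x,y)=\Big(\sum_g w_g^{1-q}|x_g-y_g|^q\Big)^{1/q}.$$

For uniform $w$ this is a multiple of the $\ell_q$ metric of [11], and $\operatorname{dist}_1$ is always the $\ell_1$ metric. Unless stated otherwise we use $\operatorname{dist}=\operatorname{dist}_2$, the chi-square metric underlying Pearson residuals [14]. The loss is the Wasserstein distance up to isometry (Definition 2.1). We ask:

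- **(I)** At a given depth, how many cells are needed to recover the geometry?
- **(II)** Which depth minimizes the number of reads, and can another design do better?

Theorems 2.3 and 2.4 answer (I). Corollary 2.5 and Theorem 2.8 answer (II), and Theorem 2.7 treats optimal transport. The resulting budgets are as follows.

| Target, to accuracy $\varepsilon$ | Order of the optimal number of reads |
|---|---|
| Geometry of $\mu$ | $\sqrt{d\log(1/\varepsilon)}\;\varepsilon^{-k-2}$ |
| Optimal coupling of two populations | $\sqrt{d\log(1/\varepsilon)}\;\varepsilon^{-k-2}$ |
| $\mu$ in Wasserstein distance | $d\,\varepsilon^{-k-2}$ |
| Geometry in $\operatorname{dist}_q$, $q<2$, $\varepsilon\lesssim1/\log d$ | between $(d/\log d)\,\varepsilon^{-k-2}$ and $d\,\varepsilon^{-k-2}$ |

### 1.2. Comparison to related work

The bounds of [11] concern one estimator. Heimberg et al. [9] analysed principal components under shallow sequencing. Zhang, Ntranos and Tse [22] obtained the rule of about one read per cell per gene for gene-level quantities. Wasserstein estimation of the mixing distribution itself is studied in [16] for mixtures on a low-dimensional subspace, and in [20, 23] in one dimension.

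The closest results concern Gaussian clustering. Even, Giraud and Verzelen [8] showed that the labels of $K$ separated clusters are recoverable at squared separation of order $\log K+\sqrt{dK\log K/n}$. Thuot et al. [19] treated sequential sampling, and computational barriers are studied in [5, 8]. Theorem 2.3 has a threshold of the same form, for sparse counts and with no cluster or separation assumption.

Lower bounds for labels do not imply lower bounds for geometry. Isometry invariants can be estimable when the underlying directions are not, as happens for covariance spectra [12]. Our main step is to hide a random sparse graph in the distances. The graph retains entropy of order $K\log K$ modulo isometry, and we compare this entropy with a second moment averaged over the unknown labels. Second moments for detecting clusters appear in Banks et al. [1].

Several tools are borrowed. Splitting the reads of a cell follows [2]. Estimating squared distances from coincidences is classical [3, 6]. High-dimensional noise is known to shift squared distances by row and column terms [7], which doubly stochastic scaling removes [13]. Moment matching for nonsmooth norms comes from [15]; see [10] for the $\ell_1$ distance between two distributions.

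### 1.3. Organization

Section 2 gives the definitions and results, Section 3 the proofs, and Section 4 the remaining questions.

## 2. Main results

### 2.1. Preliminaries

**Definition 2.1** (Sturm [18]). For two compact metric spaces carrying probability measures, $\mathbb D_p$ is the infimum of the $W_p$ distance between the measures, over all isometric embeddings of both spaces into a common metric space.

This Gromov–Wasserstein distance satisfies the triangle inequality and increases with $p$. For measures on the same space, $\mathbb D_p\le W_p$. We identify $\mu$ with $(\operatorname{supp}\mu,\operatorname{dist},\mu)$, and a pseudometric space with its metric quotient.

Fix $p\in[1,2]$, $k>2p$ and $B\ge2$.

**Assumption 2.2.** For every gene $g$, we have $w_g\ge 1/(Bd)$ and $X_g\le Bw_g$ almost surely.

Let $\mathcal P_k$ be the class of populations satisfying Assumption 2.2 whose support is covered by at most $Br^{-k}$ balls of radius $r$, for every $r\in(0,1]$. By the covering-number bounds of [4, 21], the true empirical distribution $\mu_n$ satisfies

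$$\mathbb E W_p(\mu_n,\mu)\le Cn^{-1/k}\qquad(\mu\in\mathcal P_k).\tag{2.1}$$

The *risk* of an estimated metric measure space $\widehat{\mathcal M}$ is $\sup_{\mu\in\mathcal P_k}\mathbb E\,\mathbb D_p(\widehat{\mathcal M},\mu)$. Its infimum over estimators is $\mathcal R(n,t)$.

All constants, including those in $\lesssim$ and $\asymp$, depend only on $k,p,B$, and on $q$ and $A$ where these occur. Put

$$L=\log(1/\varepsilon),\qquad t_*=\sqrt{dL}/\varepsilon^2 .$$

Call $\varepsilon$ *admissible* if $L^2\le d$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Terms $o(1)$ vanish uniformly over admissible pairs $(\varepsilon,d)$ as $\varepsilon\to0$.

### 2.2. Theorems

The upper bound needs no dimension assumption. Let

$$Q_K(\mu)^2=\inf_{|S|\le K}\mathbb E\operatorname{dist}(X,S)^2$$

be the $K$-means error of $\mu$.

**Theorem 2.3.** Suppose that Assumption 2.2 holds and that $\|X\|_0\le s$ almost surely. For every $2\le K\le n$ there is an estimator with

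$$\mathbb E\,\mathbb D_2(\widehat{\mathcal M},\mu_n)\lesssim Q_K(\mu)+\sqrt{\frac{\log K}{t}}+\Big(\frac{sK\log K}{nt^2}\Big)^{1/4}+\frac1K .$$

For $K=n$ it is computable in polynomial time.

The next theorem applies to every estimator, whether or not it tries to locate individual cells.

**Theorem 2.4.** Let $\varepsilon$ be admissible, and suppose that some estimator has risk at most $\varepsilon$. Then:

- **(a)** $n\gtrsim\varepsilon^{-k}$.
- **(b)** Either $nt^2\gtrsim dL\,\varepsilon^{-k-4}$ or $nt\gtrsim d\,\varepsilon^{-k-2}$.
- **(c)** If $n\le\varepsilon^{-A}$ for a fixed $A$, then $t\gtrsim L/\varepsilon^2$.

Let $m^*(\varepsilon,t)$ be the fewest reads with which risk $\varepsilon$ is attainable at integer depth $t$.

**Corollary 2.5** (square-root law). Let $\varepsilon$ be admissible. If $t\ge CL/\varepsilon^2$, then

$$m^*(\varepsilon,t)\asymp\varepsilon^{-k}\Big(t+\frac{t_*^2}{t}\Big).$$

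At all smaller depths, $m^*(\varepsilon,t)\gtrsim d\,\varepsilon^{-k-2}$. Hence the optimal budget has order $\sqrt{dL}\,\varepsilon^{-k-2}$, and it is attained exactly when $t\asymp t_*$.

The optimal allocation is therefore $n\asymp(m/\sqrt{dL})^{k/(k+2)}$. For dense profiles, the rule of [11] is $n\asymp(m/d)^{k/(k+2)}$. At fixed accuracy and large $d$, the whole experiment can use fewer reads than there are genes.

**Corollary 2.6** (minimax rate). Let $\Gamma=nt^2/d$. If $m$ exceeds a constant, $d\ge\log^2m$, and $n\le\max\{t^A,dt\}$ for a fixed $A$, then

$$\mathcal R(n,t)\asymp1\wedge\left[n^{-1/k}+\sqrt{\frac{\log t}{t}}+\Big(\frac{\log(e+\Gamma)}{\Gamma}\Big)^{1/(k+4)}\right].$$

Now consider two populations $\mu,\nu$, such as consecutive time points. A *plan* $\pi$ assigns probability weights to pairs of sampled cells, one from each population. We evaluate it on the true profiles of those cells, with loss

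$$\mathcal L(\pi)=W_2(\pi_1,\mu)+W_2(\pi_2,\nu)+\Big|\Big(\int\operatorname{dist}^2d\pi\Big)^{1/2}-W_2(\mu,\nu)\Big|,$$

where $\pi_1,\pi_2$ are its marginals.

**Theorem 2.7.** Let $k>4$, let $\mu,\nu\in\mathcal P_k$, and let $\varepsilon$ be admissible. Sequence $\lceil\varepsilon^{-k}\rceil$ cells from each population at depth $\lceil t_*\rceil$. Let $\hat\pi$ be an optimal plan between the two noisy empirical distributions for the cost $\operatorname{dist}^2$. Then $\mathbb E\mathcal L(\hat\pi)\lesssim\varepsilon$.

No denoising is used here, although the error in a single profile can be of order $(d/L)^{1/4}\varepsilon$.

A *sequential design* draws cells at no cost and chooses the cell for each read using all earlier reads.

**Theorem 2.8.** Let $\varepsilon$ be admissible. Consider any sequential design with at most $m$ reads, and any estimator.

- **(a)** If the risk is at most $\varepsilon$, then $m\gtrsim\sqrt{dL}\,\varepsilon^{-k-2}$.
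- **(b)** If a plan satisfies $\mathbb E\mathcal L\le\varepsilon$ for all $\mu,\nu\in\mathcal P_k$, the same bound holds.
- **(c)** If $\mathbb E W_p(\hat\mu,\mu)\le\varepsilon$ for all $\mu\in\mathcal P_k$, then $m\gtrsim d\,\varepsilon^{-k-2}$.
- **(d)** Let $1\le q<2$ and $\varepsilon\le c/\log d$. If the risk is at most $\varepsilon$ when $\mathbb D_p$ is computed with $\operatorname{dist}_q$, then $m\gtrsim(d/\log d)\,\varepsilon^{-k-2}$.

The noisy empirical distribution attains (c), and it attains (d) up to the factor $\log d$. Indeed, $\operatorname{dist}_q\le\operatorname{dist}$, and a cell with $m_i\ge1$ reads has expected squared error at most $Bd/m_i$.

**Remark 2.9** (proportional growth). Let $m/n\to\alpha$ and $d/n\to\beta>0$, as in the closing question of [11]. By Theorem 2.8(c), the minimax Wasserstein error does not vanish: it stays above a constant times $1\wedge(\beta/\alpha)^{1/(k+2)}$. If $\alpha\beta>1$, Corollary 2.6 shows that the error for geometry has order

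$$1\wedge\Big(\frac{\beta}{\alpha^2}\log\Big(e+\frac{\alpha^2}{\beta}\Big)\Big)^{1/(k+4)}.$$

So in the range $\sqrt\beta\ll\alpha\ll\beta$ the geometry can be recovered accurately, but the population cannot.

## 3. Proofs

### 3.1. Proof of Theorem 2.3

Quadratic statistics of sparse counts have heavy tails, so we clip one factor.

**Lemma 3.1.** Let a finite set carry weights $\omega_j>0$, and take norms and inner products with respect to $\omega$. Let $0\le f_j\le B$ and $D=\sum_jf_j$. For independent $N_j\sim\operatorname{Poi}(\tau\omega_jf_j)$, put $F_j=N_j/(\tau\omega_j)$ and $\tilde F=F\wedge M$, where $M\ge2B$. Let $u\ge1$.

- **(a)** For fixed $\varphi$ and $G\in\{F,\tilde F\}$, with probability at least $1-2e^{-u}$,
$$|\langle G-\mathbb EG,\varphi\rangle|\lesssim\|\varphi\|\sqrt{u/\tau}+\|\varphi\|_\infty u/\tau .$$
- **(b)** With probability at least $1-e^{-u}$, $\|\tilde F-f\|^2\lesssim(D+Mu)/\tau$.
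- **(c)** $\mathbb E\|F-\tilde F\|_1\le D/(M\tau)$.

*Proof.* Let $N,N'$ be independent $\operatorname{Poi}(\Lambda)$ variables and let $\psi$ be 1-Lipschitz. For $|v|\le1$, symmetrization gives

$$\mathbb Ee^{v(\psi(N)-\mathbb E\psi(N))}\le\mathbb E\cosh(v(N-N'))\le e^{2\Lambda v^2}.$$

Chernoff's bound now gives (a).

For (b), let $H\ge2\Lambda$ and $Y=(N\wedge H)-\Lambda$. Then $|Y|\le H\wedge|N-\Lambda|$. Bernstein's inequality gives $\mathbb P(|Y|\ge v)\le2e^{-v^2/(2H)}$. We claim that

$$\mathbb E\big[Y^2e^{Y^2/(8H)}\big]\lesssim\Lambda.$$

For $\Lambda>1$, use Cauchy–Schwarz and $\mathbb E(N-\Lambda)^4\le4\Lambda^2$. For $\Lambda\le1$, use $Y^2/H\le|Y|$ and $\mathbb E[(N-\Lambda)^2e^{|N-\Lambda|}]\lesssim\Lambda$. The claim implies $\mathbb Ee^{Y^2/(8H)}\le e^{C\Lambda/H}$.

Take $H_j=M\tau\omega_j$. Then $\|\tilde F-f\|^2=(M/\tau)\sum_jY_j^2/H_j$ and $\sum_j\Lambda_j/H_j=D/M$. Markov's inequality proves (b).

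Finally, $(F_j-M)_+\le(F_j-f_j)^2/M$ and $\mathbb E\|F-f\|^2=D/\tau$, which gives (c). ∎

**The estimator.** Extract four independent batches of reads, each of size $\operatorname{Poi}(m/8)$. This fails with probability at most $e^{-cm}\lesssim1/K$. All our spaces have diameter at most $B$, so failure events of probability $O(1/K)$ are harmless.

Given the cells, the counts in each batch are independent $\operatorname{Poi}(\tau X_{ig})$ variables, with $\tau=t/8$. Put $f_i=X_i/w$, so that $\operatorname{dist}$ becomes the distance in $L^2(w)$. For a group $a$ of cells, let $f_a$ be the mean of its $f_i$. Let $F_a^{(l)}$ be its pooled counts in batch $l$, divided by $\tau|a|w$. Set

$$M=2B+\sqrt{\frac{Ks}{n\log K}},\qquad e_a^2=\frac{M\log K+s/M}{t|a|},\qquad \eta^2=\frac{Mn\log K+Ks/M}{m}.$$

1. Among partitions into at most $K$ groups, choose one maximizing $T=\sum_a\frac{|a|}{n}\langle\tilde F_a^{(1)},F_a^{(2)}\rangle$. If $K=n$, simply take singletons.
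2. For groups $a\ne b$, put $\hat\delta_{ab}^2=\langle\tilde F_a^{(3)}-\tilde F_b^{(3)},F_a^{(4)}-F_b^{(4)}\rangle_+$.
3. Find a pseudometric $\varrho\le B$ on the groups minimizing $\max_{a\ne b}|\varrho_{ab}-\hat\delta_{ab}|/(e_a+e_b)$. This is a linear program. Output $\varrho$ with masses $|a|/n$.

**The partition.** Condition on the cells, and work in $L^2([n]\times[d])$ with weights $w_g/n$. Let $F^{(l)}=f+E^{(l)}$ be the array of single-cell estimates. For a partition, let $P$ denote averaging within groups, and put

$$U=(PF^{(1)})\wedge M,\qquad \Delta=\|f-Pf\|,\qquad R=\langle PF^{(1)}-U,f\rangle\ge0 .$$

The quantity $T_0=\|f\|^2+\langle E^{(1)}+E^{(2)},f\rangle$ does not depend on the partition, and

$$T-T_0=-\Delta^2-R+\langle E^{(1)},Pf-f\rangle+\langle E^{(2)},U-f\rangle.\tag{3.1}$$

Apply Lemma 3.1 with $n\tau$ in place of $\tau$ and $u=3n\log K$. The pooled array has $D\le KBs$, so part (b) gives $\|U-Pf\|^2\lesssim M\eta^2$. Also $Mu/(n\tau)\lesssim\eta^2$, and $U$ is independent of $E^{(2)}$. Part (a) therefore bounds both inner products in (3.1) by $C(\eta\Delta+\eta^2)$ in absolute value.

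There are at most $K^n$ partitions, so these bounds hold for all of them with probability $1-O(1/K)$. Compare the chosen partition with the one induced by optimal $K$-means centres of $\mu$, marked by $*$. This gives

$$\hat\Delta^2\lesssim\Delta_*^2+R_*+\eta^2 .$$

Here $\mathbb E\Delta_*^2\le Q_K(\mu)^2$, and $\mathbb ER_*\lesssim\eta^2$ by part (c). Replacing each cell by its true group mean moves $\mu_n$ by at most $\hat\Delta$ in $W_2$. For singletons, $\hat\Delta=0$.

**The distances.** Condition also on the partition. Let $\delta_{ab}=\|f_a-f_b\|$ and $e=e_a+e_b$, and now take $u=3\log K$. Write $\varphi=\tilde F_a^{(3)}-\tilde F_b^{(3)}$. Lemma 3.1 gives

$$|\langle\varphi,f_a-f_b\rangle-\delta_{ab}^2|\lesssim e\delta_{ab}+e^2,\qquad\|\varphi\|\le\delta_{ab}+C\sqrt M\,e,\qquad\|\varphi\|_\infty\le M .$$

Applying part (a) to the fourth batch yields $|\hat\delta_{ab}^2-\delta_{ab}^2|\lesssim e\delta_{ab}+e^2$. Hence $|\hat\delta_{ab}-\delta_{ab}|\lesssim e_a+e_b$ for all pairs, with probability $1-O(1/K)$.

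Since $\delta$ is feasible in step 3, we get $|\varrho_{ab}-\delta_{ab}|\le C(e_a+e_b)$. The cross distances

$$\min_c\,(\delta_{ac}+Ce_c+\varrho_{cb})$$

then extend $\delta$ and $\varrho$ to a pseudometric on two disjoint copies of the groups. Matching each group with its copy costs at most $C(\sum_a|a|e_a^2/n)^{1/2}\lesssim\eta$. Finally,

$$\eta^2\lesssim\frac{\log K}{t}+\sqrt{\frac{sK\log K}{nt^2}},$$

which completes the proof. ∎

### 3.2. Proof of Theorem 2.4

We build the hard populations for all $q\in[1,2]$, since Theorem 2.8 uses them too.

**Lemma 3.2.** Let $N=1$ if $q=2$, and $N=\lceil\log_2d\rceil$ if $q<2$. There are laws $\zeta_\pm$ on $[-N,N]$ with the following properties. The average $\bar\zeta=(\zeta_++\zeta_-)/2$ is symmetric and has second moment $O(1)$. The signed measure $\sigma=(\zeta_+-\zeta_-)/2$ satisfies

$$\iint|v-v'|^q\,d\sigma\,d\sigma\le-c.$$

For $q=2$ we may take $\zeta_\pm=\delta_{\pm1}$. For $q<2$, the two laws have the same moments up to order $N$.

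*Proof.* The case $q=2$ is immediate. For $q<2$, let $J(\vartheta)$ be the Jackson kernel $(\sin(N\vartheta/2)/\sin(\vartheta/2))^4$, normalized to have mean one on the circle. It has degree $2N-2$ and satisfies

$$J(0)\ge N,\qquad J(\vartheta)\lesssim N\min\{1,(N|\vartheta|)^{-4}\}\quad(|\vartheta|\le\pi).$$

Let $\zeta_+$ be the law of $N\sin\vartheta$ when $\vartheta$ takes each of the $4N$ multiples of $\pi/(2N)$ with probability $J(\vartheta)/(4N)$. Define $\zeta_-$ using the grid shifted by $\pi/(4N)$. Both grids integrate trigonometric polynomials of degree below $4N$ exactly. So these are probability laws with the stated matching moments. The bound on $J$ gives the second moment.

Moreover, $\zeta_+(\{0\})\ge1/4$, while $\zeta_-$ has no mass in $(-1/2,1/2)$. A fixed smooth bump $\varphi$ therefore has $\int\varphi\,d\sigma\ge1/8$. By Fourier inversion and Cauchy–Schwarz,

$$1\lesssim\int|\hat\sigma(\omega)|^2|\omega|^{-1-q}d\omega\cdot\int|\hat\varphi(\omega)|^2|\omega|^{1+q}d\omega .$$

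The identity $|v|^q=c_q\int(1-\cos v\omega)|\omega|^{-1-q}d\omega$ shows that the first integral equals $-c_q^{-1}\iint|v-v'|^q\,d\sigma\,d\sigma$. ∎

**Profiles.** Let $h=C_0\varepsilon$, with $C_0$ a large constant. At least $d/2$ genes have $w_g\le2/d$. Choose $b\asymp d$ disjoint pairs $e=(g,g')$ among them, with $b$ divisible by 3. Define $a_e\asymp h/d$ by

$$a_e^q(w_g^{1-q}+w_{g'}^{1-q})=h^q/b .$$

For $y\in\mathbb R^b$, obtain $x(y)$ from $w$ by moving mass $a_ey_e$ from $g'$ to $g$ in each pair. If $h\|y\|_\infty\le c$, then $x(y)\in\Delta_{d-1}$ and $x(y)\le2w$. Also

$$\operatorname{dist}_q(x(y),x(y'))^q=\frac{h^q}{b}\sum_e|y_e-y_e'|^q.\tag{3.2}$$

Let $P_y$ be the law of independent Poisson counts with means $\tau x(y)$. Then

$$\int\frac{dP_y}{dP_0}\frac{dP_{y'}}{dP_0}\,dP_0=\exp\Big(\sum_e\beta_ey_ey_e'\Big),\qquad\beta_e=\tau a_e^2\Big(\frac1{w_g}+\frac1{w_{g'}}\Big)\asymp\frac{\tau h^2}{d}.\tag{3.3}$$

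For $q=2$, we have exactly $\beta_e=\tau h^2/b$.

For any two laws, write $P_\pm=\bar P(1\pm\phi)$ and put $\gamma(P_+,P_-)=\int\phi^2d\bar P$. This is at most their total variation distance, and at most $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. In particular, for the counts on a set $I$ of pairs with $y\equiv\pm1$ on $I$,

$$\gamma\le2\sum_{e\in I}\beta_e.\tag{3.4}$$

**The hidden graph.** Take $K$ left and $K$ right vertices. Let $\theta$ consist of $r$ independent uniform perfect matchings between the two sides. We use $r=3$, except in Theorem 2.8(b), where $r=1$. Divide the gene pairs into $r$ equal blocks, one for each matching.

For each gene pair $e$ and each edge $zz'$ of the corresponding matching, draw a uniform sign. Then draw $y_{ze}$ and $y_{z'e}$ independently from the law $\zeta_\pm$ with that sign. All these draws are independent across pairs and edges. Put

$$x_z^\pm=x(\pm y_z),\qquad\mu=\frac1{4K}\sum_z(\delta_{x_z^+}+\delta_{x_z^-}).$$

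Each sampled cell has a *label* $(z,\xi)$ consisting of a vertex and a sign. The labels are uniform and independent of $(\theta,y)$.

On its own block, an edge has coordinate law $\bar\zeta^{\otimes2}+\sigma^{\otimes2}$. All other pairs of distinct vertices have coordinate law $\bar\zeta^{\otimes2}$ on that block. Call the population *regular* if, for suitable constants $C_1,\kappa_0,\kappa>0$ not depending on $C_0$:

- every atom is within $C_1h$ of $w$ in $\operatorname{dist}_2$;
- $\operatorname{dist}_q(x_z^+,x_{z'}^+)\le\kappa_0h$ whenever $z,z'$ are adjacent;
- all four distances $\operatorname{dist}_q(x_z^\pm,x_{z'}^\pm)$ are at least $(\kappa_0+\kappa)h$ whenever $z,z'$ are distinct and not adjacent.

Take $K=\lfloor(C_1h)^{-k}/4\rfloor\asymp\varepsilon^{-k}$. Regular populations then belong to $\mathcal P_k$. By Lemma 3.2, (3.2) and Hoeffding's inequality, regularity fails with probability at most $CK^2e^{-cd/N^4}=o(1)$.

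A *short list* is a set containing at most a fraction $C_2^KK^{-K/2}$ of the $(K!)^r$ possible values of $\theta$. Here $C_2$ is a large absolute constant.

**Lemma 3.3.** Let $r=3$. For every metric measure space $\mathcal M$, the graphs of the regular populations within $\mathbb D_1$-distance $4\varepsilon$ of $\mathcal M$ form a short list.

*Proof.* Fix one such population $\mu$, with graph $\theta$. Let $\mu'$ be another, with graph $\theta'$. Embed both in a common space so that $W_1\le9\varepsilon$.

Call a vertex $z$ of $\theta'$ *good* if its positive atom is within $\kappa h/3$ of an atom of $\mu$, and let $f(z)$ be the vertex of such an atom. At most $108K/(\kappa C_0)\le K/6$ vertices are not good.

Two good vertices assigned to the same atom must be adjacent in $\theta'$. Hence $f$ is at most 8-to-1. If good vertices $z,z'$ are adjacent in $\theta'$, regularity forces $f(z)$ and $f(z')$ to be equal or adjacent in $\theta$. Given $f$, a good vertex therefore has at most 32 possible good neighbours.

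There are at most $(2K+1)^{2K}$ partial maps $f$. Given $f$, each matching has at most $K^{K/6}32^K$ possibilities. So there are at most $C^KK^{5K/2}$ graphs $\theta'$, out of $(K!)^3\ge(K/e)^{3K}$. ∎

By Markov's inequality, an estimator of risk at most $\varepsilon$ thus produces a short list containing $\theta$ with probability at least $3/4-o(1)$. From now on we do not condition on regularity.

To handle sequential designs, give each label $(z,\xi)$ a *tape*: a Poisson process of reads in which gene $g$ has rate $(x_z^\xi)_g$. Reads from cells with that label are successive arrivals on its tape.

Consider the two tapes of one vertex, restricted to one gene pair and to the time interval $[0,\tau]$. Let $P_\pm$ be their joint law when $y_{ze}\sim\zeta_\pm$. Let $\gamma(\tau)$ be the maximum of $\gamma(P_+,P_-)$ over gene pairs.

**Lemma 3.4.** Suppose that $b\gamma(\tau)^2\le\frac1{10}\log K$. Suppose that a sequential design, which is also told the labels, uses at most $n$ cells and $m$ reads. If it outputs a short list containing $\theta$ with probability at least $2/3$, then $n>K/30$ and $m\ge K\tau/60$.

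*Proof.* Let $H$ be the set of vertices with a tape that is read beyond time $\tau$. Fix a set $H_0$ of at most $K/30$ vertices. Let $Y$ consist of the full tapes of $H_0$, the other tapes up to time $\tau$, the labels, and the design's random seed.

Simulate the design from $Y$, returning the empty list if it requests an unavailable read. The resulting short list $\Theta(Y)$ equals the true output on $\{H=H_0\}$.

Next fix the set $\mathcal E$ of edges meeting $H_0$ in each matching. There are at most $K^{K/10}$ choices. Given $\theta$, the tapes factor over edges and gene pairs. Let $Q$ be the law of $Y$ obtained by making the two endpoints of every edge outside $\mathcal E$ independent. It depends on $\theta$ only through $\mathcal E$.

Each affected factor has density $1+\phi\phi'$ with respect to $Q$, so its second moment is at most $1+\gamma(\tau)^2$. There are at most $bK$ factors. Hence

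$$\int(dP_\theta/dQ)^2dQ\le K^{K/10}.$$

By Cauchy–Schwarz,

$$\frac1{(K!)^r}\sum_{\theta\supset\mathcal E}P_\theta\big(\theta\in\Theta(Y)\big)\le\big(C_2^KK^{-K/2}K^{K/10}\big)^{1/2}.$$

Sum over $\mathcal E$ and the at most $4^K$ sets $H_0$. The probability of success together with $|H|\le K/30$ is at most $C^KK^{-K/10}=o(1)$. Thus $\mathbb P(|H|>K/30)\ge1/2$.

Since $|H|\le n$, the first claim follows. Each tape has total rate one, so the total time read has mean at most $m$. That time is at least $\tau|H|$, which gives the second claim. ∎

For the rest of this subsection, $q=2$.

*Proof of (a).* Apply Lemmas 3.3 and 3.4 with $\tau=0$.

For (b) and (c), we may give the estimator independent $\operatorname{Poi}(2tX_{ig})$ counts. These contain at least $m$ reads except with probability $e^{-cm}$, which is $o(1)$ by (a).

*Proof of (b).* Now the labels are hidden. Put $\beta=2th^2/b$ and $\lambda=12b\beta^2$. If both alternatives fail, with small enough constants, then

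$$\lambda n\le\frac{K\log K}{100},\qquad\frac{\beta n}{K}\le\frac19.\tag{3.5}$$

Let $n_z$ be the number of cells at vertex $z$. Call $z$ *large* if $n_z>n/K=2\mathbb En_z$. Since

$$\mathbb E\sum_{z\text{ large}}n_z^2\le4\sum_z\operatorname{Var}n_z\le4n,$$

the event $\mathcal G=\{\sum_{z\text{ large}}n_z^2\le40n\}$ has probability at least $0.9$.

Let $Q$ be the law of the data when every cell has profile $w$. Let $\Lambda_\theta$ be the density with respect to $Q$ of the data restricted to $\mathcal G$, averaged over the labels and $y$. Primes denote an independent copy of the labels and $y$, with the same $\theta$. By (3.3),

$$\mathbb E_Q\Lambda_\theta^2=\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\prod_e\mathbb E_{y,y'}e^{\beta y_e^{\top}Sy_e'}\Big],\qquad S_{zz'}=\sum_i\xi_i\xi_i'\mathbf 1\{z_i=z,\ z_i'=z'\}.$$

Here $y_e=(y_{ze})_z$ is a sign vector satisfying $\mathbb Ee^{v^\top y_e}\le e^{|v|^2}$.

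For any matrix $A$ we get $\mathbb Ee^{y_e^\top Ay_e'}\le\mathbb Ee^{|Ay_e'|^2}$, and we bound the right side in two ways. It is always at most $\exp\big(\sum_z(\sum_{z'}|A_{zz'}|)^2\big)$. If $\|A\|_{\rm op}\le1/3$, then with a standard Gaussian vector $G$ it equals

$$\mathbb Ee^{\sqrt2\,G^\top Ay_e'}\le\mathbb Ee^{2|A^\top G|^2}\le e^{4\|A\|_F^2}.$$

Split $S$ into its large rows, the remaining entries of its large columns, and the remainder $S^0$. All absolute row and column sums of $S^0$ are at most $n/K$. Thus $\|3\beta S^0\|_{\rm op}\le1/3$ by (3.5). Hölder's inequality for the three parts gives, on $\mathcal G\cap\mathcal G'$,

$$\mathbb E_{y,y'}e^{\beta y_e^\top Sy_e'}\le\exp\big(12\beta^2\|S^0\|_F^2+240\beta^2n\big).$$

Consequently,

$$\mathbb E_Q\Lambda_\theta^2\le e^{20\lambda n}\,\mathbb E\exp\Big(\lambda\sum_{z\text{ not large}}\sum_{z'}S_{zz'}^2\Big).\tag{3.6}$$

Condition on the first set of labels. The rows of $S$ are now independent. Row $z$ is formed by throwing $n_z$ randomly signed balls into $2K$ bins. Suppose that $z$ is not large, and put $v=\lambda n/K\le(\log K)/100$.

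Consider a bin holding $j$ balls, and average over their signs. If $j\le1$ or $\lambda j\le1/4$, then $\mathbb Ee^{\lambda S_{zz'}^2}\le e^{2\lambda j}$. Otherwise we use $e^{\lambda j^2}\le e^{vj}$.

Specified bins hold $j_1,j_2,\dots$ balls with probability at most $\prod_l(n_z/2K)^{j_l}/j_l!$. Summing over the set of bins of the second kind gives

$$
\begin{aligned}
\mathbb Ee^{\lambda\sum_{z'}S_{zz'}^2}
&\le e^{2\lambda n_z}\exp\Big(2K\sum_{j\ge2,\ j>1/(4\lambda)}\Big(\frac{e^{1+v}n_z}{2Kj}\Big)^j\Big)\\
&\le e^{2\lambda n_z}\exp\Big(2K\sum_{j\ge2}\Big(\frac{2ve^{1+v}}{K}\Big)^j\Big)\le2e^{2\lambda n_z}.
\end{aligned}
$$

With (3.5) and (3.6), this yields $\mathbb E_Q\Lambda_\theta^2\le4^Ke^{22\lambda n}\le4^KK^{K/4}$.

By Cauchy–Schwarz, any short list computed from the data contains $\theta$ with probability at most

$$0.1+\big(C_2^KK^{-K/2}\cdot4^KK^{K/4}\big)^{1/2}=0.1+o(1).$$

This contradicts the success probability $3/4-o(1)$ obtained from Lemma 3.3.

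*Proof of (c).* Let $\ell=\lfloor\log_2(1/\varepsilon)\rfloor$ and $h=32\varepsilon$. Choose $b\asymp d$ divisible by $\ell$, and divide the pairs into $\ell$ equal blocks. Each $\omega\in\{\pm1\}^\ell$ defines a profile $x(y)$, with $y$ equal to $\omega_j$ on block $j$.

By the Gilbert–Varshamov bound, there is a linear code $\mathcal C$ of size at most $2^{\ell/2}$ whose dual has minimum distance at least $\ell/10$. Let $\mu_0$ and $\mu_1$ be uniform on the profiles from the cube and from $\mathcal C$, respectively. Both belong to $\mathcal P_k$.

In any common embedding, the cube points within $h/\sqrt{10}$ of a given code point lie in a Hamming ball of radius $\ell/10$, by (3.2). Such a ball has at most $2^{0.47\ell}$ points. All but a fraction $2^{-0.03\ell}$ of $\mu_0$ must therefore move farther than $h/\sqrt{10}$. Hence $\mathbb D_1(\mu_0,\mu_1)\ge h/4=8\varepsilon$.

The counts on block $j$ have law $\bar P_j(1+\omega_j\phi_j)$, and (3.4) gives $\int\phi_j^2d\bar P_j\le\gamma:=4th^2/\ell$. For one cell, the likelihood ratio of $\mu_1$ to $\mu_0$ is $\sum_{U\in\mathcal C^\perp}\prod_{j\in U}\phi_j$. By orthogonality, its chi-square divergence is at most $2^\ell\gamma^{\ell/10}$ when $\gamma\le1$.

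If $n\le\varepsilon^{-A}$ and $t\varepsilon^2/L$ is below a small constant depending on $A$, this divergence is $o(1/n)$. Le Cam's two-point bound then gives risk at least $2\varepsilon(1-o(1))$, a contradiction. ∎

### 3.3. Proofs of Corollaries 2.5 and 2.6

For Corollary 2.5, apply Theorem 2.3 and (2.1) with

$$s=d,\qquad K=\lceil C\varepsilon^{-k}\rceil,\qquad n=\lceil C'K(1+t_*^2/t^2)\rceil.$$

This gives the upper bound. The lower bounds are Theorem 2.4(a) and (b). When $t\gtrsim L/\varepsilon^2$, the second alternative in (b) implies the first. When $t\lesssim L/\varepsilon^2$, the first implies the second.

For Corollary 2.6, let $\psi$ be the bracketed expression. If $\psi$ is small, take $K=\lfloor\psi^{-k}\rfloor\le n$. Then $\log K\lesssim\min\{\log t,\log(e+\Gamma)\}$, and Theorem 2.3 and (2.1) give $\mathcal R\lesssim\psi$. Otherwise use the bound on the diameter.

Conversely, put $\varepsilon=\max\{2\mathcal R,1/m\}$. We may assume $\varepsilon\le\varepsilon_0$, so $\varepsilon$ is admissible. Theorem 2.4(a) gives $\varepsilon\gtrsim n^{-1/k}$, and hence $\varepsilon=2\mathcal R$. We claim that $t\gtrsim L/\varepsilon^2$.

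- If $t\ge\varepsilon^{-4}$, this is clear.
- If $t<\varepsilon^{-4}$ and $n\le t^A$, it follows from Theorem 2.4(c).
- If $n\le dt$, Theorem 2.4(b) gives $t^3\gtrsim\varepsilon^{-k-4}$ or $t^2\gtrsim\varepsilon^{-k-2}$. Either suffices, since $k>2$.

Theorem 2.4(b) now gives $\Gamma\gtrsim L\varepsilon^{-k-4}$. Solving the three inequalities for $\varepsilon$ gives $\varepsilon\gtrsim\psi$. ∎

### 3.4. Proof of Theorem 2.7

After division by $w$, write the noisy profiles of the two samples as $f_i+E_i$ and $f_j'+E_j'$. Put $\delta_{ij}=\|f_i-f_j'\|$. Subtracting row and column terms from a cost does not change its optimal plans. So $\hat\pi$ is optimal for

$$c_{ij}=\delta_{ij}^2+2\langle f_i-f_j',E_i-E_j'\rangle-2\langle E_i,E_j'\rangle .$$

The loss is bounded, so we may discard events of probability $O(\varepsilon)$. Outside such an event, every cell has at least $t/2$ reads. Condition on these read numbers and on the cells. Then $\mathbb E\|E_j'\|^2\le2Bd/t$.

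Let $M=eB\sqrt{d/L}$. By the binomial Chernoff bound, a given coordinate of $f_j'+E_j'$ exceeds $M$ with probability at most

$$(eB/M)^{Mtw_g/2}\le d^{-1/(4\varepsilon^2)}.$$

We may therefore assume $\max_j\|E_j'\|_\infty\le M$.

Bernstein's inequality gives the bound of Lemma 3.1(a) for multinomial reads as well. Apply it with $u=CL$, conditioning on $E_j'$ for the last term of $c_{ij}$. Since $ML/t\lesssim\varepsilon^2$, we obtain for all $i,j$

$$|c_{ij}-\delta_{ij}^2|\lesssim\varepsilon\delta_{ij}+\varepsilon^2+\sqrt{L/t}\,\|E_j'\| .$$

Put $\eta^2=C\big(\varepsilon^2+\sqrt{L/t}\;n^{-1}\sum_j\|E_j'\|\big)$, so that $\mathbb E\eta^2\lesssim\varepsilon^2$. If a plan has uniform marginals and true cost $v^2$, then its $c$-cost is within $2\eta v+\eta^2$ of $v^2$.

Comparing $\hat\pi$ with the true optimal plan shows that the square root of its true cost lies between $W_2(\mu_n,\nu_n)$ and $W_2(\mu_n,\nu_n)+4\eta$. Now apply (2.1) with $p=2$. ∎

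### 3.5. Proof of Theorem 2.8

*(a)* For $q=2$, (3.4) gives $\gamma(\tau)\lesssim\tau h^2/d$. Lemmas 3.3 and 3.4 therefore apply with $\tau=c\sqrt{d\log K}/h^2$. They give $m\gtrsim K\tau\asymp\sqrt{dL}\,\varepsilon^{-k-2}$.

*(b)* Take $q=2$ and $r=1$. Let $\mu$ and $\nu$ be uniform on the left and right atoms, respectively. Matched vertices have the same profiles, so $\mu=\nu$.

Given the labels, a plan induces a law $\Pi$ on pairs of vertices. Suppose that the population is regular and $\mathcal L\le4\varepsilon$. The left marginal of $\Pi$ is then within $4\varepsilon/(\kappa h)$ of uniform in total variation. The mass of $\Pi$ outside the matching is also at most $4\varepsilon/(\kappa h)$. So $\Pi$ is within $1/4$ of the uniform law on the matching.

Any two matchings with this property share at least $K/2$ edges. They therefore form a fraction at most $1/\lceil K/2\rceil!$ of all matchings, which is a short list. Apply Lemma 3.4 as in (a).

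*(c)* This is the usual Fano argument. Take $q=2$ and let $\mu$ be uniform on the $K$ positive left atoms, whose sign vectors are independent. Each read has Kullback–Leibler divergence at most $h^2$ from $w$. The mutual information between the signs and the data is thus at most $mh^2$, even with the labels revealed.

If $W_1(\mu,\mu')\le8\varepsilon\le h/2$ for a fixed $\mu'$ of the same form, then half the atoms of $\mu$ are within $h$ of an atom of $\mu'$. By (3.2) and Hoeffding's inequality, this has probability at most $2^K(Ke^{-b/8})^{K/2}\le e^{-cKd}$. Fano's inequality gives $mh^2\gtrsim Kd$.

*(d)* Use the moment-matched laws of Lemma 3.2. The condition $\varepsilon\le c/\log d$ ensures that the profiles are valid. Let $\Lambda_\pm$ be the densities, relative to $y=0$, of the two tapes of a vertex on one gene pair up to time $\tau$. With $\beta=2\beta_e$, identity (3.3) gives

$$\mathbb E_0(\Lambda_+-\Lambda_-)^2=\sum_{j>N}\frac{\beta^j}{j!}\Big(\int v^j\,d(\zeta_+-\zeta_-)\Big)^2\le4\sum_{j>N}\Big(\frac{e\beta N^2}{j}\Big)^j .$$

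For $\tau=cd/(h^2\log d)$ we have $e\beta N\le1/2$, so the right side is at most $4\cdot2^{-N}$. The total variation bound on $\gamma$ gives $b\gamma(\tau)^2\le b2^{-N}\le1$. Lemmas 3.3 and 3.4 now yield

$$m\gtrsim K\tau\asymp\frac{d}{\log d}\,\varepsilon^{-k-2}.\qquad∎$$

## 4. Conclusion and future works

To recover the geometry of a population in the Pearson metric, the optimal number of reads per cell is

$$t\asymp\frac{\sqrt{d\log(1/\varepsilon)}}{\varepsilon^2}.$$

A deeper experiment samples too few cells. A shallower one cannot determine which cells are neighbours. At this depth the optimal estimator runs in polynomial time, and optimal transport needs no correction for sequencing noise.

These are worst-case results with untracked constants, and we have not tested them on data. They assume a known reference profile and bounded fold changes. It would be useful to know the sharp dependence on $B$, which is large for markers of rare cell types. The corresponding law for square-root and logarithmic transforms is also open.

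Two further questions concern depths below $t_*$. There our estimator searches over partitions, and the Gaussian results of [5, 8] suggest a computational barrier. Also, Corollary 2.6 does not cover extremely large numbers of shallow cells. In that range, deconvolution as in [20] may improve the term $\sqrt{\log t/t}$.
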